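# SheetBRS: Certified Backward Reachability of Optimal Size for Deep Bernstein Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The backward reachable set (BRS) of a neural network is the set of inputs that it maps into a given target. For networks with Bernstein polynomial activations, Albool and Shoukry compute inner and outer approximations of the BRS and prove them sound, without bounding the gap between them. We give sound approximations with a guaranteed gap and of optimal size. Let the network have $d\ge2$ inputs, let $D$ be the product of its layer degrees, and let the target consist of $m$ linear inequalities. Our algorithm, SheetBRS, leaves at most a fraction $\epsilon$ of the input box undecided and returns
$$O_d\big(m^{(d+1)/2}D^d\epsilon^{-(d-1)/2}+(mD)^d\big)$$
explicit polytopes. The bound is independent of the weights and the widths, and it needs no regularity of the boundary. We prove a lower bound that matches it simultaneously in $\epsilon$, $D$ and $m$. We also show that the earlier method needs $\Omega(\epsilon^{-(d-1)})$ sets on one fixed network, under any branching rule.

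**Keywords:** Backward reachability, neural network verification, Bernstein polynomials, preimage approximation.

## 1 Introduction

When a neural network controls a physical system, a safety analysis must identify the states from which the system reaches a goal or a failure. These states form a backward reachable set (BRS). An inner approximation certifies inputs that reach the target, and an outer approximation rules out the inputs outside it. Nothing is certified between the two. The usefulness of a certificate therefore depends on the volume of this gap and on the number of sets used to describe it.

Certified methods such as INVPROP [10], PREMAP [18] and that of Rober et al. [12] combine linear bounds on the network with splitting. Albool and Shoukry [1] develop this approach for DeepBern-Nets [9], whose activations are polynomials in Bernstein form. The main theorem on their algorithm, BernBRS, states that it terminates within a budget and that its inner and outer sets enclose the BRS. It does not say that the gap tends to zero. For polynomial networks, Alexandr et al. [2] study the algebraic complexity of a different task, computing the distance from one point to the decision boundary.

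Some size guarantees follow from geometry. Covering the boundary by boxes, as in set inversion [8], takes $O_d((mD)^d\epsilon^{-(d-1)})$ boxes by tube and covering estimates for algebraic sets [3, 16, 17, 19]. The better exponent $(d-1)/2$ is classical for convex bodies [6, 7]. For a hypersurface of degree $D$, subdividing the $C^2$ charts of the Yomdin–Gromov lemma, as refined by Binyamini and Novikov [5], gives a cover of volume $\epsilon$ by $\mathrm{poly}_d(D)\,\epsilon^{-(d-1)/2}$ convex sets. That argument does not give the sharp power of $D$, and it does not decompose the rest of the box into inner sets. The power matters here because $D$ is exponential in the depth.

This paper determines how many polytopes a certificate with gap $\epsilon$ needs in the worst case. We enclose the boundary of the BRS between hyperplanes, where bound propagation encloses the output of the network. The main estimate bounds the total variation of the slopes of the boundary over a grid. The contributions are:

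- **Soundness with a guaranteed gap.** SheetBRS attains any gap $\epsilon$ on every Bernstein network and polyhedral target, with the size stated in the abstract (Theorem 3.1). The input dimension can be replaced by the rank of the first layer, up to a polylogarithmic factor in the second term (Corollary 3.2).
- **Optimality.** For every depth, the size is optimal among approximations by convex sets, up to a factor depending only on $d$, when the last activation degree is at least four. For one hidden layer this covers all approximations allowed in [1] (Theorem 6.1).
- **Separation from bound propagation.** On one fixed network, BernBRS with $N$ inner sets has gap $\Omega(N^{-1/(d-1)})$ (Theorem 6.3). SheetBRS achieves $O(N^{-2/(d-1)})$ on every fixed network.

The results are theoretical. SheetBRS uses exact algebraic subroutines, so each of its steps costs more than a step of BernBRS. We report no implementation.

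## 2 Problem Setup

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$, $\operatorname{vol}$ for Lebesgue measure, and $b_0(V)$ for the number of connected components of $V$. The relation $A\lesssim B$ means $A\le C_dB$, where $C_d$ depends only on the dimension $d\ge2$. Boxes and cubes are closed and axis-parallel.

### 2.2 Real Polynomials

We use four standard facts.

- **(P1) Components** [4, 11]. The connected components of a semialgebraic set are path connected. A subset of $\mathbb R^j$, $j\ge1$, defined by a Boolean combination of sign conditions on $s\ge1$ polynomials of degree at most $D\ge1$ has $O_j((sD)^j)$ components.
- **(P2) Zeros on a grid** [14]. If $\Theta\subset\mathbb R$ is finite, a nonzero polynomial of degree at most $D$ in $j\ge1$ variables has at most $D|\Theta|^{j-1}$ zeros in $\Theta^j$.
- **(P3) Singular points.** If $q$ is a nonzero squarefree polynomial on $\mathbb R^d$, then $\{q=0,\nabla q=0\}$ has dimension at most $d-2$. Its projections to $\mathbb R^{d-1}$ therefore have measure zero.
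- **(P4) Algorithms** [4]. For rational polynomials in a fixed number of variables, the following take time polynomial in their number, degree and bit size: computing squarefree parts, testing a semialgebraic set for emptiness, and describing its connected components. A real root of a univariate polynomial, or a rational function of that root, can be approximated in time polynomial in the input size and the number of requested bits.

### 2.3 Bernstein Neural Networks

A Bernstein network [9] with $R$ hidden layers is given by
$$z^{(1)}=W_1x+b_1,\qquad z^{(r+1)}=W_{r+1}\,\sigma^{(r)}(z^{(r)})+b_{r+1},\qquad f(x)=z^{(R+1)}.$$
The map $\sigma^{(r)}$ applies to each coordinate a polynomial of degree at most $n_r\ge1$, specified by its Bernstein coefficients on an interval. Every such polynomial has a Bernstein form on every nondegenerate interval. As in the definition in [1], the activations are these polynomials on all of $\mathbb R$. Hence $f$ is a polynomial map of degree at most
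$$D=n_1n_2\cdots n_R .$$

An *activation pattern* $P$ [1] consists of an input box and one interval for each hidden neuron. Its *region* $\mathcal R(P)$ is the set of points of the box whose pre-activations lie in these intervals. Every box is a region, since the intervals can be taken large.

### 2.4 Backward Reachable Sets

Let $\mathcal X\subset\mathbb R^d$ be a box of positive volume, and let $\mathcal Y=\{y:Hy\le h\}$ have $m\ge1$ rows. Set
$$\mathrm{BRS}=\{x\in\mathcal X:f(x)\in\mathcal Y\}.$$

**Problem 1 (Certified approximation with gap $\epsilon$).** Given $\epsilon\in(0,1]$, find finite families $\mathcal I,\mathcal O$ of subsets of $\mathcal X$, each of the form $\mathcal R(P)\cap\{Ax\le c\}$, such that
$$\bigcup\mathcal I\subseteq\mathrm{BRS}\subseteq\bigcup\mathcal O,\tag{1}$$
$$\operatorname{vol}\Big(\bigcup\mathcal O\setminus\bigcup\mathcal I\Big)\le\epsilon\operatorname{vol}(\mathcal X).\tag{2}$$

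The problem solved in [1] asks for (1) alone. If the BRS occupies a fraction $\alpha>0$ of $\mathcal X$, then (2) makes both the inner and the outer ratio measured in [1] at least $1-\epsilon/\alpha$.

## 3 Overview of the SheetBRS Framework

Rescale the input so that $\mathcal X=[0,1]^d$. Let $p_i=(Hf)_i-h_i$, and discard the rows for which $p_i$ is identically zero. Let $q_i$ be the squarefree part of $p_i$, and put
$$Z_i=\{x\in\mathbb R^d:q_i(x)=0\},\qquad Z=\bigcup_iZ_i .$$
The BRS is the part of $\mathcal X$ on which all $p_i\le0$, and signs change only across $Z$.

The algorithm refines a dyadic grid. At *level* $M$ the cubes have side $\delta=1/M$, and a cube is *active* if it meets $Z$. In a *regular* cube, $Z$ is covered by graphs of bounded slope, called *sheets*. Each sheet is enclosed in a thin *slab*, and the rest of the cube is covered by convex *cells* on which all signs are constant. Irregular cubes are left undecided. A computable number $\Gamma_M$ bounds the volume of the slabs and the irregular cubes. Sections 4 and 5 define these objects.

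**Algorithm 1: SheetBRS**

1. Set $M\gets1$, $\mathcal Q\gets\{\mathcal X\}$ and $\mathcal I\gets\emptyset$.
2. Remove from $\mathcal Q$ each cube that misses $Z$. Add it to $\mathcal I$ if all $p_i$ are negative at its centre.
3. Compute the sheets of the remaining cubes, the slabs of the regular ones, and $\Gamma_M$.
4. If $\Gamma_M>\epsilon$, replace each cube of $\mathcal Q$ by its $2^d$ children, double $M$, and go to step 2.
5. Add to $\mathcal I$ the closure of each cell on which all $p_i$ are negative.
6. Return $\mathcal I$ and $\mathcal O=\mathcal I\cup\{\text{slabs}\}\cup\{\text{irregular cubes}\}$, taken at the last level.

Define
$$\Phi_d(m,D,\epsilon)=m^{(d+1)/2}D^d\epsilon^{-(d-1)/2}+(mD)^d .$$

**Theorem 3.1 (Soundness, gap and size).** *For every Bernstein network, input box, target and $\epsilon\in(0,1]$, Algorithm 1 terminates, and:*

1. *its output satisfies (1) and (2);*
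2. *$|\mathcal I|+|\mathcal O|\lesssim\Phi_d(m,D,\epsilon)$, and every set is a box intersected with at most $2dm$ halfspaces;*
3. *for fixed $d$ and rational data of total bit size $L$, it runs in time $\Phi_d(m,D,\epsilon)\cdot\mathrm{poly}(m,D,L,\log(2/\epsilon))$.*

*If steps 5 and 6 are executed at an earlier level $M$, the output still satisfies (1), with gap at most $\Gamma_M$.*

When the first layer has low rank, the size can be made independent of the input dimension.

**Corollary 3.2 (Low-rank first layer).** *Let $2\le k\le d$ and $\operatorname{rank}W_1\le k$. Then Problem 1 has a solution with at most*
$$C_k\Big(m^{(k+1)/2}D^k\epsilon^{-(k-1)/2}+(mD)^k\log^k(2/\epsilon)\Big)$$
*polytopes, where $C_k$ depends only on $k$.*

Both statements are proved in Appendix B.

## 4 Boundary Bounding

This section constructs the slabs and bounds the undecided volume. The proofs are in Appendix A.

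### 4.1 Sheets

Let $Q$ be a grid cube of side $\delta$, and let $a\in[d]$. Write $x=(x',x_a)$ and $Q=F\times[s,s+\delta]$. The *column* of $Q$ in direction $a$ is
$$\mathcal T_a(Q)=F\times[s-2d\delta,\;s+\delta+2d\delta].$$

**Definition 4.1 (Sheet).** An *$a$-sheet of $q_i$ at $Q$* is a connected component $S$ of $Z_i\cap\mathcal T_a(Q)$ that meets $Q$ and on which
$$\partial_aq_i\ne0,\qquad|\partial_bq_i|\le2|\partial_aq_i|\quad\text{for all }b\in[d].$$
An active cube $Q$ is *regular* if, for every $i$, each point of $Z_i\cap Q$ lies on a sheet of $q_i$ at $Q$. Otherwise it is *irregular*.

Sheets with different indices $(i,a,Q)$ are counted separately, even if they overlap.

**Lemma 4.2 (Sheets are graphs).** *Every $a$-sheet $S$ of $q_i$ at $Q$ is the graph $\{x_a=\varphi_S(x'):x'\in F\}$ of a $C^1$ function with $\partial_b\varphi_S=-\partial_bq_i/\partial_aq_i$ for $b\ne a$.*

### 4.2 Linear Relaxations of Sheets

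Let $c$ be the centre of $F$. Choose an affine function $\ell_S$ with rational coefficients such that
$$|\ell_S(c)-\varphi_S(c)|\le\delta^2,\qquad|\partial_b\ell_S-\partial_b\varphi_S(c)|\le\delta\quad(b\ne a).$$
Let $\beta_S$ be the least positive integer multiple of $\delta^2$ with $|\varphi_S-\ell_S|\le\beta_S$ on $F$. The *slab* of $S$ is
$$\{x\in Q:|x_a-\ell_S(x')|\le\beta_S\}.$$
It contains $S\cap Q$ and has volume at most $2\beta_S\delta^{d-1}$.

The *slope variation* of $S$ is
$$\omega_S=\sum_{b\ne a}\Big(\max_F\partial_b\varphi_S-\min_F\partial_b\varphi_S\Big).$$
The mean value theorem gives $|\varphi_S-\ell_S|\le\delta^2+\frac\delta2(\omega_S+(d-1)\delta)$, and hence
$$2\beta_S\le\omega_S\,\delta+(d+3)\delta^2 .\tag{3}$$

### 4.3 The Gap Bound

Define
$$\Gamma_M=\delta^d\cdot\#\{\text{irregular cubes}\}+2\delta^{d-1}\sum_S\beta_S,\tag{4}$$
where $S$ ranges over the sheets of the regular cubes of level $M$.

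A single sheet can have arbitrarily large curvature. However, the points of $Z_i$ with a prescribed generic slope form a set of codimension at least two, so each slope occurs on few sheets. This bounds the sum of the $\omega_S$. It also bounds the number of irregular cubes, because near such a cube $Z_i$ either is singular or turns through a fixed range of slopes.

**Theorem 4.3 (Quadratic gap).** *Let $M\ge D$. Then*
$$\#\{\text{irregular cubes}\}\lesssim mD^2M^{d-2},\qquad\sum_S\omega_S\lesssim mD^2M^{d-2},\qquad\Gamma_M\lesssim\frac{mD^2}{M^2}.$$

## 5 Classification

This section covers the part of a regular cube $Q$ that lies outside the slabs. The proofs are in Appendix B.

Fix $(i,a)$. The $a$-sheets of $q_i$ at $Q$ are disjoint graphs over the connected set $F$, so they are ordered:
$$\varphi_1<\dots<\varphi_k .$$
Write $\ell_j,\beta_j$ for their relaxations. A *label* $\lambda$ assigns to each pair $(i,a)$ a position $\lambda_{ia}\in\{0,\dots,k\}$. The label of a point $x\in Q\setminus Z$ records, for each pair, the number of these sheets with $\varphi_j(x')<x_a$.

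Let $C_\lambda$ be the set of $x\in Q$ that satisfy, for every $(i,a)$ and $j=\lambda_{ia}$,
$$\ell_j(x')+\beta_j<x_a<\ell_{j+1}(x')-\beta_{j+1}.\tag{5}$$
The left inequality is omitted if $j=0$, and the right one if $j=k$. The nonempty sets $C_\lambda$ are the *cells* of $Q$. A cell is convex, and its closure is obtained by making the inequalities (5) weak.

**Lemma 5.1 (Cells).** *Let $Q$ be regular.*

1. *Each $p_i$ has a constant nonzero sign on each cell.*
2. *The cells and the slabs cover $Q$.*
3. *There are at most $b_0(Q\setminus Z)$ cells.*

Item 3 holds even when slabs cross each other. It allows us to count cells in terms of $Z$ alone.

**Proposition 5.2 (Size of a level).** *At level $M$ there are $O_d(mDM^{d-1})$ active cubes, and $O_d(mDM^{d-1}+(mD)^d)$ slabs and cells.*

## 6 Lower Bounds

The proofs for this section are in Appendix C. We call $\mathcal I$ an *$\epsilon$-inner family* if
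$$\bigcup\mathcal I\subseteq\mathrm{BRS}\quad\text{and}\quad\operatorname{vol}\Big(\mathrm{BRS}\setminus\bigcup\mathcal I\Big)\le\epsilon\operatorname{vol}(\mathcal X).$$
The inner family of any solution of Problem 1 has this property.

### 6.1 Optimality of the Size

**Theorem 6.1 (Matching lower bound).** *For every $d\ge2$ there is $\epsilon_d>0$ with the following property. Let $R,m\ge1$, let $n_1,\dots,n_R\ge1$ with $n_R\ge4$, and let $0<\epsilon\le\epsilon_d$. There are a Bernstein network with these degrees, an input box and a target with $m$ rows such that every $\epsilon$-inner family of convex sets satisfies*
$$|\mathcal I|\gtrsim\Phi_d(m,D,\epsilon).$$
*For $R=1$ the bound holds for every solution of Problem 1.*

For one target row and $R$ layers of degree $n\ge4$, the worst-case number of polytopes is thus $\Theta_d(n^{Rd}\epsilon^{-(d-1)/2})$.

For $R\ge2$ the theorem makes no claim about nonconvex pattern regions. Such regions are described through the network itself. Indeed, after appending a layer of identity neurons that carries $Hf$, the whole BRS is a single region.

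**Remark 6.2.** Exponential dependence on $d$ is necessary even at $\epsilon=1/4$. On $[-1,1]^d$, one layer of $d$ quadratic neurons gives the BRS $\{|x|^2\ge d/3\}$, whose share of the box tends to $1/2$ by the central limit theorem. A convex subset of it lies in a halfspace at distance $\sqrt{d/3}$ from the origin. By Hoeffding's inequality, such a subset has share at most $e^{-d/6}$. Hence $\Omega(e^{d/6})$ inner sets are needed as $d\to\infty$.

### 6.2 Limits of Affine Output Bounds

An *affine certificate* is a set $\mathcal R(P)\cap\{U(x)\le h\}$, where $U$ is affine and $Hf\le U$ on $\mathcal R(P)$. Every inner set of BernBRS is an affine certificate. This holds by construction for the inner part of an undecided pattern. For an accepted region, take $U\equiv h$.

**Theorem 6.3 (Separation).** *For every $d\ge2$ there are a Bernstein network with one hidden layer of degree three, an input box and a target with one row such that, for all sufficiently small $\epsilon$, every $\epsilon$-inner family of affine certificates satisfies*
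$$|\mathcal I|\gtrsim\epsilon^{-(d-1)}.$$

No choice of activation relaxations, contraction rounds or branching rule can therefore give BernBRS the guarantee of Theorem 3.1.

# Appendices

## A Boundary Bounding

This appendix proves Lemma 4.2 and Theorem 4.3. The theorem rests on two counting lemmas.

### A.1 Sheets Are Graphs

*Proof of Lemma 4.2.* Write $q=q_i$ and fix $y\in S\cap Q$. For $x'\in F$, we lift the segment $y'+t(x'-y')$, $0\le t\le1$, to a path in $S$ that starts at $y$. By the implicit function theorem, the lift exists locally and is unique. Its height $u(t)$ satisfies
$$\dot u=-\sum_{b\ne a}(x_b-y_b)\,\frac{\partial_bq}{\partial_aq}.$$
On $S$ we have $|\dot u|\le2(d-1)\delta$. The lift therefore stays at distance at least $2\delta$ from the top and the bottom of the column. Since it is Lipschitz and $S$ is compact, it has a limit in $S$ at the end of any interval of existence. The implicit function theorem continues it from there inside $Z_i\cap\mathcal T_a(Q)$, hence inside $S$. So it exists on $[0,1]$.

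Set $\varphi_S(x')=u(1)$. The differential equation has a smooth right-hand side near $S$, so $\varphi_S$ is continuous. By the implicit function theorem, $\varphi_S$ is $C^1$ with the stated derivatives, and its graph is open in $S$. The graph is also compact. Since $S$ is connected, the graph equals $S$. ∎

### A.2 Counting Components on a Grid

The next lemma is a form of the face-counting argument behind Vitushkin's variations and algebraic tube bounds [16, 17].

Fix a grid $\theta+\delta\mathbb Z^d$ with $\delta=1/M\le1$. Let $\mathcal E_j$ be the set of axis-parallel $j$-dimensional affine subspaces through a grid point of $[-3d,3d]^d$. Then $|\mathcal E_j|\lesssim M^{d-j}$.

**Lemma A.1 (Charging to faces).** *Let $\mathcal B$ be a set of boxes in $[-3d,3d]^d$ with vertices on the grid and edges of length at most $(4d+1)\delta$. For every semialgebraic set $V$,*
$$\sum_{B\in\mathcal B}b_0(V\cap B)\;\lesssim\;\sum_{B\in\mathcal B}\#\{\text{vertices of }B\text{ in }V\}+\sum_{j=1}^d\sum_{E\in\mathcal E_j}b_0(V\cap E).$$

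*Proof.* Let $C$ be a component of $V\cap B$. Choose a face $B'$ of $B$ of least dimension that meets $C$, allowing $B'=B$, and a point $x\in C\cap B'$. If $B'$ is a vertex, charge $C$ to that vertex of $B$.

Otherwise, let $E$ be the affine hull of $B'$, and let $C'$ be the component of $V\cap E$ that contains $x$. Suppose that a path in $C'$ from $x$ reaches the relative boundary of $B'$. Up to its first such time it lies in $V\cap B$, hence in $C$. Then $C$ meets a face of smaller dimension, a contradiction. Thus $C'\subseteq B'$, and so $C'\subseteq C$. Charge $C$ to the pair $(E,C')$.

Each pair is charged at most once for each box that contains $C'$, and a point lies in $O_d(1)$ boxes of $\mathcal B$. ∎

For a fixed $i$, write $q=q_i$ and $\Sigma=\{q=0,\nabla q=0\}$. For $a\ne b$ and $t\in\mathbb R$, define the *slope set*
$$V_t^{ab}=\{q=0,\ \partial_aq\ne0,\ \partial_bq+t\,\partial_aq=0\}.$$

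**Lemma A.2 (Three counts).** *Let $Q$ range over the $M^d$ grid cubes of $[0,1]^d$, and let $a\ne b$.*

1. *$\sum_Qb_0(Z_i\cap\mathcal T_a(Q))\lesssim DM^{d-1}+D^d$.*
2. *If $M\ge D$, then $O_d(D^2M^{d-2})$ columns $\mathcal T_a(Q)$ meet $\Sigma$.*
3. *If $M\ge D$, then for all but finitely many $t$,*
$$\sum_Qb_0\big(V_t^{ab}\cap\mathcal T_a(Q)\big)\lesssim D^2M^{d-2}.$$

*Proof.* Each of the three sets is defined by at most $d+1$ polynomials of degree at most $D$. By (P1), the subspaces in $\mathcal E_j$ contribute $O_d(D^jM^{d-j})$ to the bound of Lemma A.1. If $M\ge D$, those with $j\ge2$ contribute $O_d(D^2M^{d-2})$ in total.

*Item 1.* Apply Lemma A.1 to the columns, with $\theta=0$. By (P2), $O_d(DM^{d-1})$ grid points lie on $Z_i$, and each is a vertex of $O_d(1)$ columns. The remaining terms satisfy $\sum_{j=1}^dD^jM^{d-j}\lesssim DM^{d-1}+D^d$.

*Item 2.* By (P3), for almost every $\theta$ no line of $\mathcal E_1$ meets $\Sigma$. Then no grid point lies in $\Sigma$ either. Lemma A.1 shows that $O_d(D^2M^{d-2})$ cubes of this shifted grid in $[-3d,3d]^d$ meet $\Sigma$. The shifted cubes in $[-3d,3d]^d$ cover all the original columns, and each meets $O_d(1)$ of them.

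*Item 3.* Apply Lemma A.1 to the columns, with $\theta=0$. Consider the grid points in $[-3d,3d]^d$, together with the points of $Z_i$ on those lines of $\mathcal E_1$ that are not contained in $Z_i$. This is a finite set. The sets $V_t^{ab}$, $t\in\mathbb R$, are pairwise disjoint subsets of $Z_i$, so all but finitely many avoid it. For these $t$, vertices contribute nothing, and the only lines that contribute are those contained in $Z_i$.

To count such lines in a direction $e\in[d]$, expand $q$ in powers of $x_e$. Some coefficient is a nonzero polynomial of degree at most $D$ in the other $d-1$ variables, and it vanishes on each such line. By (P2), there are $O_d(DM^{d-2})$ of them. Each contributes $O(D)$ by (P1). ∎

### A.3 The Gap Bound

*Proof of Theorem 4.3.* We prove the first two bounds for one polynomial $q=q_i$ and then sum over $i$.

*Irregular cubes.* Suppose that some $x\in Z_i\cap Q$ lies on no sheet of $q$ at $Q$. By item 2 of Lemma A.2, we may set aside the cubes that have a column meeting $\Sigma$.

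Choose $a$ to maximize $|\partial_aq(x)|$, and let $S$ be the component of $Z_i\cap\mathcal T_a(Q)$ through $x$. Since $\nabla q\ne0$ on $S$, the function
$$\psi=\frac{\max_{b\ne a}|\partial_bq|}{|\partial_aq|}$$
is continuous from $S$ to $[0,\infty]$. We have $\psi(x)\le1$. Since $S$ is not a sheet, $\psi>2$ somewhere on $S$. Hence $\psi$ takes every value $t\in(1,2)$. For each such $t$, the column $\mathcal T_a(Q)$ therefore meets $V_t^{ab}\cup V_{-t}^{ab}$ for some $b$.

Fix one $t\in(1,2)$ such that item 3 of Lemma A.2 holds at $t$ and $-t$ for all pairs $(a,b)$. Summing that item over the pairs bounds the number of these cubes by $O_d(D^2M^{d-2})$.

*Slope variation.* Fix $a\ne b$. For an $a$-sheet $S$, the image $\partial_b\varphi_S(F)$ is an interval in $[-2,2]$. By Lemma 4.2, it contains $t$ exactly when $S$ meets $V_t^{ab}$. Hence
$$\max_F\partial_b\varphi_S-\min_F\partial_b\varphi_S=\int_{-2}^2\mathbf 1\big[S\cap V_t^{ab}\ne\emptyset\big]\,dt .$$
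Each component of $V_t^{ab}\cap\mathcal T_a(Q)$ lies in a single component of $Z_i\cap\mathcal T_a(Q)$. So at most $b_0(V_t^{ab}\cap\mathcal T_a(Q))$ of the $a$-sheets at $Q$ meet $V_t^{ab}$. Sum the identity over all $a$-sheets and all cubes, and apply item 3 of Lemma A.2 under the integral. Summing over $(a,b)$ gives $O_d(D^2M^{d-2})$.

*Gap.* By item 1 of Lemma A.2 and $M\ge D$, there are $O_d(mDM^{d-1})$ sheets. Equations (3) and (4) now give
$$\Gamma_M\lesssim\delta^d\,mD^2M^{d-2}+\delta^{d+1}\,mDM^{d-1}\lesssim mD^2/M^2 .\qquad∎$$

## B Classification

This appendix proves the statements of Section 5, followed by Theorem 3.1 and Corollary 3.2.

### B.1 Cells and Their Number

*Proof of Lemma 5.1.* A point of $C_\lambda$ satisfies $\varphi_j(x')<x_a<\varphi_{j+1}(x')$ for every $(i,a)$ and $j=\lambda_{ia}$, with the same omissions as in (5). Since the sheets are ordered, it lies on no sheet. Since $Q$ is regular, it lies outside $Z$, and its label is $\lambda$. The cell is connected, which proves item 1.

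Let $x\in Q$ lie in no slab. Then $x$ lies on no sheet, so $x\notin Z$. If $x$ is above a sheet $S$, then $x_a>\varphi_S(x')\ge\ell_S(x')-\beta_S$. As $x$ is outside the slab of $S$, this forces $x_a>\ell_S(x')+\beta_S$. The case of a point below a sheet is symmetric. Thus $x$ lies in the cell of its own label, which proves item 2.

Each function $x_a-\varphi_S(x')$ is continuous and nonzero on $Q\setminus Z$. The label is therefore constant on each component of $Q\setminus Z$. Distinct cells contain points with distinct labels, which proves item 3. ∎

*Proof of Proposition 5.2.* If $M<D$, there are at most $M^d\le DM^{d-1}$ cubes. If $M\ge D$, item 1 of Lemma A.2 bounds the number of active cubes by $O_d(mDM^{d-1})$. For every $M$, the same item bounds the number of slabs by $O_d(mDM^{d-1}+mD^d)$.

For the cells, apply Lemma A.1 to the active cubes and $V=\mathbb R^d\setminus Z$. Each cube has $2^d$ vertices. By Lemma 5.1 and (P1), the number of cells is
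$$\lesssim mDM^{d-1}+\sum_{j=1}^d(mD)^jM^{d-j}\lesssim mDM^{d-1}+(mD)^d .\qquad∎$$

### B.2 Soundness, Gap and Size of SheetBRS

*Proof of Theorem 3.1.*

*Inner inclusion.* On a cube removed in step 2, each $p_i$ has a constant nonzero sign. The same holds on a cell by Lemma 5.1. By continuity, all $p_i\le0$ on every set added to $\mathcal I$.

*Outer inclusion.* At every level, the removed cubes and the active cubes cover $\mathcal X$. Let $x\in\mathrm{BRS}$ lie in no slab and no irregular cube. By Lemma 5.1, it lies in a removed cube or a cell. All signs on that set are constant and nonzero, and $p_i(x)\le0$ for all $i$. So they are all negative, and $x\in\bigcup\mathcal I$.

*Gap.* The set $\bigcup\mathcal O\setminus\bigcup\mathcal I$ is covered by the slabs and the irregular cubes. Its volume is at most $\Gamma_M$. These three arguments apply at every level.

*Termination and size.* By Theorem 4.3, $\Gamma_M\le\epsilon$ as soon as $M\ge C_dD\sqrt{m/\epsilon}$, for a suitable $C_d\ge1$. The algorithm therefore stops at a level $M\lesssim D\sqrt{m/\epsilon}$.

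Every examined cube other than $\mathcal X$ is a child of an active cube. Since $d\ge2$, the bound of Proposition 5.2 on the active cubes sums geometrically over the levels. The total number of examined cubes and returned sets is
$$\lesssim mDM^{d-1}+(mD)^d\lesssim\Phi_d(m,D,\epsilon).$$
A slab uses two halfspaces, and a cell uses at most $2dm$ by (5).

*Running time.* Fix $d$ and expand the network layer by layer. Every intermediate polynomial has $O_d(D^d)$ coefficients. With one common denominator per layer, the bit size is multiplied by at most $n_r$ at layer $r$, up to an additive term polynomial in $L$ and $\log D$. The $p_i$, and by (P4) the $q_i$, are thus computed in time $\mathrm{poly}(m,D,L)$.

For one cube, (P4) provides the test against $Z$, the components in each column, the tests of Definition 4.1, and the test of regularity. The number $\varphi_S(c)$ is a simple root of $q_i(c,\cdot)$, and the slopes at $c$ are rational functions of it. This gives $\ell_S$, and it shows that there are at most $D$ sheets for each $(i,a)$. By (3), $\beta_S/\delta^2=O_d(M)$, so a binary search with emptiness tests finds $\beta_S$.

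Every cell has interior points. It therefore contains a full-dimensional face of the arrangement of the at most $2dmD+2d$ hyperplanes that bound the slabs and the cube. Taking one rational point in each such face, and evaluating its label and signs, finds and classifies all cells. Each cube thus costs $\mathrm{poly}(m,D,L,\log(2M))$. ∎

### B.3 Low-Rank First Layer

We use a theorem of Rudelson and Vershynin [13]. If a random vector has independent coordinates with densities at most $\kappa$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $(C\kappa)^k$ almost everywhere, where $C$ is absolute.

*Proof of Corollary 3.2.* In this proof, constants depend only on $k$. Rescale to $\mathcal X=[-\frac12,\frac12]^d$. Factor $W_1=\widetilde W_1\Pi$, where $\Pi$ has $k$ orthonormal rows. Then $f(x)=\tilde f(\Pi x)$ for a Bernstein network $\tilde f$ with $k$ inputs and the same degrees.

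Let $x$ be uniform on $\mathcal X$, and let $\rho$ be the density of $y=\Pi x$. Let $w$ be the $j$-th row of $\Pi$ or its negative. Reweight the law of $x$ by $e^{w\cdot x}/\mathbb E e^{w\cdot x}$. The coordinates remain independent, with densities at most $e^{1/2}$. Also $\mathbb Ee^{w\cdot x}\le e^{1/8}$ by Hoeffding's lemma. The cited theorem gives $\rho(y)e^{\pm y_j}=O_k(1)$, and hence, almost everywhere,
$$\rho(y)=O_k\big(e^{-\|y\|_\infty}\big).$$

Choose an integer $\Lambda=O_k(\log(2/\epsilon))$ with $\mathbb P(\|y\|_\infty\ge\Lambda)\le\epsilon/2$. Put the $2k$ sets $\mathcal X\cap\{\pm(\Pi x)_j\ge\Lambda\}$ into $\mathcal O$. Tile $[-\Lambda,\Lambda]^k$ by unit cubes $B$, and let $s(B)=\min_{y\in B}\|y\|_\infty$. There are $O_k((s+1)^{k-1})$ cubes with $s(B)=s$.

On each $B$, apply Theorem 3.1 to $\tilde f$ with accuracy
$$\epsilon_B=\min\{1,\;c\,\epsilon\,2^{s(B)}\},$$
and take the preimages in $\mathcal X$ of the returned sets. These satisfy (1). The undecided parts of the cubes have total probability $O_k\big(c\epsilon\sum_B(2/e)^{s(B)}\big)$, which is at most $\epsilon/2$ for a small $c=c(k)$. Finally,
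$$\sum_B\epsilon_B^{-(k-1)/2}=O_k\big(\epsilon^{-(k-1)/2}+\Lambda^k\big)=O_k\big(\epsilon^{-(k-1)/2}\big).$$
Summing $\Phi_k(m,D,\epsilon_B)$ over the $(2\Lambda)^k$ cubes gives the stated size. ∎

## C Lower Bounds

This appendix proves Theorems 6.1 and 6.3. The first proof uses composition to multiply oscillations, as in depth separation results [15], and a cap estimate of the kind used for convex bodies [6, 7].

### C.1 Optimality of the Size

*Proof of Theorem 6.1.* Let $\mathcal X=[-1,1]^d$, $n=n_R$ and $K=\lfloor n/4\rfloor D/n$. Then $K$ is an integer and $K\ge D/8$. Let $T=T_K$ be the Chebyshev polynomial of degree $K$, and put $G=T^2$.

*The network.* Give each of the first $R-1$ layers $d$ neurons, identity weights and the activation $T_{n_r}$. Since $T_a\circ T_b=T_{ab}$, they compute $u_j=T_{D/n}(x_j)$. The function $G(x_j)=T_{\lfloor n/4\rfloor}(u_j)^2$ has degree at most $n/2$ in $u_j$. Every quadratic polynomial in $G(x_1),\dots,G(x_d)$ therefore has degree at most $n$ in $u$.

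The $n$-th powers of affine functions span the polynomials of degree at most $n$. A last hidden layer of $\binom{n+d}{d}$ neurons with activation $z^n$ can thus produce any $m$ such quadratics as outputs. We use the target $\{y\le0\}$.

*Local convexity.* Let $\Xi$ be the set of zeros $\cos\frac{(2l-1)\pi}{2K}$ of $T$ whose angle lies in $[\pi/4,3\pi/4]$. There are at least $K/3$ of them, and they are more than $2/K$ apart. Put $\rho_0=1/20$.

If $\xi\in\Xi$ and $|s-\xi|\le\rho_0/K$, then $|s|\le4/5$. The identities
$$(1-s^2)T'^2=K^2(1-T^2),\qquad(1-s^2)T''=sT'-K^2T$$
give, in turn,
$$|T'|\le\tfrac53K,\qquad|T|\le\tfrac1{12},\qquad T'^2\ge\tfrac{143}{144}K^2,\qquad|T''|\le4K^2 .$$
Since $G''=2T'^2+2TT''$, on this interval
$$K^2\le G''\le7K^2,\qquad G(\xi)=G'(\xi)=0.\tag{6}$$

*Level intervals.* Put $s_0=\rho_0^2/8$. For an integer $k\ge1$, define
$$\eta=\frac{s_0}{2k},\qquad s_i=s_0+2(i-1)\eta,\qquad J_i=[s_i,s_i+\eta]\quad(i\in[k]).$$
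These disjoint intervals lie in $[s_0,\rho_0^2/4]$. Their union $J^{(k)}$ is defined by $k$ weak quadratic inequalities: one for its convex hull, and one excluding each of the $k-1$ open gaps.

*The first term.* Take $k=m$ and $g(x)=\sum_jG(x_j)$. Choose the outputs so that
$$\mathrm{BRS}=\{x\in\mathcal X:g(x)\in J^{(m)}\}.$$
For $\xi\in\Xi^d$, use the coordinates $v=K(x-\xi)$ on the ball $|v|\le\rho_0$. These balls are disjoint and lie in $\mathcal X$. By (6), as a function of $v$,
$$g(0)=0,\qquad\nabla g(0)=0,\qquad I\preceq\nabla^2g\preceq7I .$$
In particular, $|v|^2/2\le g\le7|v|^2/2$ and $|v|\le|\nabla g|\le7|v|$.

For $0<\tau\le\eta$, define the disjoint *collars*
$$A_{\xi,i}=\{|v|\le\rho_0:\ s_i\le g\le s_i+\tau\}\subseteq\mathrm{BRS}.$$
Along each ray from $v=0$, the function $g$ increases to at least $\rho_0^2/2$, with slope at most $7\rho_0$. On a collar, $|v|\ge\sqrt{2s_0/7}$. Integration in polar coordinates shows that each collar has volume $\gtrsim\tau K^{-d}$ in the variable $x$. The $m|\Xi|^d$ collars thus have total volume at least $c_1m\tau\operatorname{vol}(\mathcal X)$, where $c_1=c_1(d)>0$.

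Set $\tau=2\epsilon/(c_1m)$. This is at most $\eta$ if $\epsilon\le c_1s_0/4$. An $\epsilon$-inner family must then cover a volume of at least $\frac12c_1m\tau\operatorname{vol}(\mathcal X)$ of the collars.

Let $C\subseteq\mathrm{BRS}$ be convex and meet $A_{\xi,i}$. Since $g(C)$ is connected, $g(C)\subseteq J_i$. Hence $C$ misses the sphere $|v|=\rho_0$, stays in this ball, and meets no other collar.

Let $v,w\in C\cap A_{\xi,i}$. Their midpoint lies in $C$, so strong convexity gives
$$s_i\le g\Big(\frac{v+w}2\Big)\le s_i+\tau-\frac{|v-w|^2}8 .$$
Thus $|v-w|^2\le8\tau$. Taylor's theorem then gives
$$|\nabla g(v)\cdot(w-v)|\le\tau+\tfrac72|v-w|^2\le29\tau .$$
Fix $v$, and recall that $|\nabla g(v)|\ge\sqrt{2s_0/7}$. The set $C\cap A_{\xi,i}$ lies in a ball of radius $\sqrt{8\tau}$ and between two parallel hyperplanes at distance $O(\tau)$. Its volume in the variable $x$ is $\lesssim\tau^{(d+1)/2}K^{-d}$. Consequently,
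$$|\mathcal I|\gtrsim\frac{m\tau}{\tau^{(d+1)/2}K^{-d}}\gtrsim m^{(d+1)/2}D^d\epsilon^{-(d-1)/2}.$$

*The second term.* If $m<d$, the bound just proved is already $\gtrsim(mD)^d$. Otherwise take $k=\lfloor m/d\rfloor$. Repeating rows if necessary, choose $m$ outputs so that
$$\mathrm{BRS}=\{x\in\mathcal X:G(x_j)\in J^{(k)}\text{ for all }j\}.$$
By (6), for $\xi\in\Xi$ the function $G$ increases on $[\xi,\xi+\rho_0/K]$ from $0$ to at least $\rho_0^2/2$, with slope at most $7\rho_0K$. This interval therefore contains $k$ components of $G^{-1}(J^{(k)})$, each of length $\gtrsim1/(kK)$.

Their products give $(k|\Xi|)^d\ge(kK/3)^d$ components of the BRS, each of volume $\gtrsim(kK)^{-d}$. If $\epsilon_d$ is small enough, an $\epsilon$-inner family meets at least half of them. A convex subset of the BRS meets at most one. Hence $|\mathcal I|\gtrsim(kK)^d\gtrsim(mD)^d$.

Choosing the instance for the larger term of $\Phi_d$ proves the bound. For $R=1$ all pre-activations are affine in $x$, so every set allowed in Problem 1 is convex. ∎

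### C.2 Limits of Affine Output Bounds

*Proof of Theorem 6.3.* Choose nonzero vectors $w_1,\dots,w_s$ such that the forms $(w_j\cdot x)^3$ span the homogeneous cubics on $\mathbb R^d$. Use them as the weights of a hidden layer with zero biases and activation $z^3$. Let $\mathcal N$ consist of these vectors and the coordinate vectors. Every pattern region has the form
$$\mathcal R(P)=\{x:a_\nu\le\nu\cdot x\le b_\nu\text{ for all }\nu\in\mathcal N\}.$$

Only finitely many lines through the origin are orthogonal to $d-1$ independent members of $\mathcal N$. Choose a linear form $\mu$ that vanishes identically on none of them. Let $\mathcal V$ contain, from each of these lines, the vector $v$ with $\mu(v)=1$. Choose the output weights so that $f=-\mu^3$, and take $\mathcal X=[-1,1]^d$ and $\mathcal Y=\{y\le0\}$. All these choices depend only on $d$.

The BRS is $\mathcal X\cap\{\mu\ge0\}$. For small $t>0$, it contains the layer
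$$A_t=\mathcal X\cap\{0\le\mu\le t\},$$
whose volume is at least $c_2t\operatorname{vol}(\mathcal X)$ for some $c_2=c_2(d)>0$. We show that an affine certificate $\mathcal R(P)\cap\{U\le0\}$ covers only $O_d(t^d)$ of this layer.

Let $x\in A_t$ lie in the certificate, and let $v\in\mathcal V$. If both $x-5tv$ and $x+tv$ belonged to $\mathcal R(P)$, then
$$U(x)=\tfrac16U(x-5tv)+\tfrac56U(x+tv)\ge\tfrac16(4t)^3-\tfrac56(2t)^3=4t^3>0.\tag{7}$$
This contradicts $U(x)\le0$.

Put $\kappa=5\max_{\nu\in\mathcal N,\,v\in\mathcal V}|\nu\cdot v|$. Call $\nu$ *tight* at $x$ if $\nu\cdot x$ is within $\kappa t$ of $a_\nu$ or of $b_\nu$. Suppose that the tight vectors do not span $\mathbb R^d$. Since $\mathcal N$ spans $\mathbb R^d$, they lie in the span of $d-1$ independent members of $\mathcal N$. Some $v\in\mathcal V$ is then orthogonal to all of them. Moving from $x$ by $-5tv$ or by $tv$ leaves the tight constraints unchanged and changes the others by at most $\kappa t$. Both points lie in $\mathcal R(P)$, which (7) excludes.

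Hence $d$ independent vectors are tight at $x$. There are $O_d(1)$ choices of these vectors and of their endpoints. Each choice confines $x$ to a parallelepiped of volume $O_d(t^d)$, which proves the claim.

Take $t=2\epsilon/c_2$. An $\epsilon$-inner family must cover a volume of at least $\epsilon\operatorname{vol}(\mathcal X)$ of $A_t$. Therefore $|\mathcal I|\gtrsim\epsilon/t^d\gtrsim\epsilon^{-(d-1)}$. ∎
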